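# Diagonal Prox and Bundle Methods: Tame Approximations in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the diagonal prox method in $\mathbb R^d$ with steps $\lambda_n$ and errors $\epsilon_n$. The convex approximations are assumed to be tame: they are drawn, along a nonincreasing sequence of parameters, from a one-parameter family definable on balls in an o-minimal structure. If $\sum\lambda_n\epsilon_n<+\infty$, we prove that every bounded sequence of iterates converges, and we characterize boundedness. If also $\sum\lambda_n=+\infty$ and the approximations Mosco converge to a function with a nonempty bounded set of minimizers, the iterates converge to a minimizer whatever the speed of approximation. Bounded sequences have finite length when $\sum\sqrt{\lambda_n\epsilon_n}<+\infty$. We apply these results to diagonal bundle methods with exterior or exponential penalties.

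**Keywords:** Convex minimization, diagonal prox method, bundle method, penalty, Mosco convergence, o-minimal structure.

## 1. Introduction

A diagonal method minimizes a convex function $f$ by making one approximate prox step, of size $\lambda_n$, on each term of a sequence of approximations $f^n$. Bahraoui [4, Theorem 2.7] proves weak convergence of this process in a Hilbert space, and derives from it the convergence of the general bundle method of [9] for a fixed function. His central hypothesis is that the approximation is fast:
$$\sum_n\lambda_n\big(f^n(x)-\inf f^n\big)<+\infty\quad\text{for every }x\in\operatorname{Argmin}f. \tag{1}$$
This is restrictive. For the quadratic or exponential penalty with parameter $r_n$, applied to $\min\{2x: x\ge0\}$, it means $\sum\lambda_nr_n<+\infty$, which excludes $\lambda_n=1$, $r_n=1/n$. Summability conditions of the same nature are used in [2, 7].

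At the other extreme, sufficiently slow approximation makes the iterates follow the path of minimizers of the $f^n$, under strong convexity assumptions [1]. For hierarchical problems, [7] and the bundle method of [16] show that the distance to the solution set tends to zero, which does not give convergence of the iterates. The results closest to ours are those of Baillon and Cominetti [5] and of Cominetti and Courdurier [8], which need no condition on the speed. The first concerns the exponential penalty flow in linear programming. The second concerns a class of penalties for quasi-analytic data, meaning that a function constant on a segment is constant on the whole line. This excludes even $\max(x,0)$, and so many of the problems for which bundle methods are designed.

We remove (1) for all tame approximations in finite dimension, and replace it by a necessary and sufficient condition that is automatic when $\operatorname{Argmin}f$ is nonempty and bounded. The data may be nonsmooth and have flat pieces, and the approximation need not be a penalty. To our knowledge this is new even for semialgebraic data. Unlike [5, 8], we require a monotone parameter. Examples show that neither monotonicity nor tameness can be dropped from our theorem. We claim nothing in infinite dimension.

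O-minimality has been used before to prove convergence of central paths [14], and finite length of gradient curves [15] and sweeping processes [11]. A recent Kurdyka–Łojasiewicz analysis of bundle and penalty methods is given in [17]. Our convergence proof uses no such inequality. It compares the iterates with minimizers of $f^n$ over a nonconvex neighbourhood of their own cluster set.

Section 2 contains the convergence theorem. Section 3 bounds the length of the sequence. Section 4 treats the bundle method when the function changes after each serious step.

## 2. The Diagonal Prox Method for Tame Approximations

Let $X=\mathbb R^d$. We write $\Gamma_0(X)$ for the proper closed convex functions, $\iota_K$ for the indicator of a set $K$, and $B_R$ for the closed ball of radius $R$ centered at $0$. Given $f^n\in\Gamma_0(X)$, $\lambda_n>0$ and $\epsilon_n\ge0$, we consider sequences such that
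$$\frac{x_{n-1}-x_n}{\lambda_n}\in\partial_{\epsilon_n}f^n(x_n),\qquad n=1,2,\dots \tag{2}$$
We call $\{x_n\}$ *admissible* if (2) holds for some errors with $\sum\lambda_n\epsilon_n<+\infty$. Exact prox sequences are admissible. Under (2), $f^n(x_n)$ is finite, and expanding the inner product in the $\epsilon_n$-subgradient inequality gives
$$\|x_n-z\|^2+2\lambda_nf^n(x_n)\le\|x_{n-1}-z\|^2+2\lambda_n\big(f^n(z)+\epsilon_n\big),\qquad z\in X. \tag{3}$$
Mosco convergence of $f^n$ to $f$ means here that $f(w)\le\liminf f^n(w_n)$ whenever $w_n\to w$, and that every $w$ is the limit of some $w_n$ with $f^n(w_n)\to f(w)$.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called definable sets. It contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is, and any set described by a first-order formula in definable objects is definable. We use three standard facts [12, 13].

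- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** Given finitely many definable functions of one real variable, their domain splits into finitely many points and open intervals, on each of which they are $C^1$ and monotone. If the data depend definably on a parameter, the partition can be chosen definable in it, with a bounded number of pieces.
- **(O3)** A definable function on a subset of $\mathbb R^k$ is defined and $C^1$ in a neighbourhood of Lebesgue-almost every point of its domain.

**Definition 2.1.** A family $F(\cdot,r)\in\Gamma_0(X)$, $r\in\,]0,1]$, is *tame* if there is an o-minimal structure in which, for every $R$, the set
$$\{(x,r,v)\in B_R\times\,]0,1]\times\mathbb R:\ F(x,r)\le v\}$$
is definable. A sequence $\{f^n\}$ is *tame* if $f^n=F(\cdot,r_n)$ for a tame family $F$ and a nonincreasing sequence $\{r_n\}$ in $]0,1]$.

**Remark 2.2.** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [13]. It contains the exponential and the restrictions to balls of real analytic functions on $X$. Hence convex families built from semialgebraic or analytic data by power penalties, exponential penalties or logarithmic barriers are tame.

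We need two lemmas. The first is the argument used for central paths in [14]. The second replaces the fixed minimizer of [4] by a reference point moving along a path of finite length, a device that goes back at least to [1].

**Lemma 2.3.** *Let $\{f^n\}$ be tame and let $K$ be a finite union of closed balls meeting $\operatorname{dom}f^n$ for all $n\ge p$. There are minimizers $z_n$ of $f^n$ over $K$, $n\ge p$, with $\sum\|z_{n+1}-z_n\|<+\infty$.*

*Proof.* If $K$ meets $\operatorname{dom}F(\cdot,r)$, then $F(\cdot,r)$ attains its minimum over $K$. By (O1) there is a definable choice $z(r)$ of a minimizer. Its coordinates are bounded, and monotone on each piece of a finite partition given by (O2). The monotone sequence $\{r_n\}$ eventually stays in one piece. Take $z_n=z(r_n)$. □

**Lemma 2.4.** *Let $\{x_n\}$ satisfy (2), and suppose that for some constant $C$ and all $n$,*
$$\sum_{k=1}^n\lambda_k\epsilon_k\le C\big(1+\max_{k\le n}\|x_k\|\big). \tag{4}$$
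*Let $\{z_n\}_{n\ge p}$ have finite length and limit $z$. Suppose that*
$$f^n(z_n)\le f^n(x_n)+\theta_n(1+\|x_n-z_n\|),\qquad\theta_n\ge0,\qquad\sum\lambda_n\theta_n<+\infty.$$
*Then $\{x_n\}$ is bounded and admissible, $\lim\|x_n-z\|$ exists, and $\sum\lambda_n|f^n(x_n)-f^n(z_n)|<+\infty$.*

*Proof.* Put $a_n=\|x_n-z_n\|$, $b_n=\|z_n-z_{n-1}\|$ and
$$c_n=f^n(x_n)-f^n(z_n)+\theta_n(1+a_n)\ge0.$$
Inequality (3) at $z_n$ gives, for $n>p$,
$$a_n^2+2\lambda_nc_n\le a_{n-1}^2+\big[2a_{n-1}b_n+b_n^2+2\lambda_n\epsilon_n+2\lambda_n\theta_n(1+a_n)\big].$$
Let $M_n=\max_{p\le k\le n}a_k$. Summing, and using (4) and the boundedness of $\{z_n\}$, we obtain $M_n^2\le C'(1+M_n)$ with $C'$ independent of $n$. So $\{x_n\}$ is bounded, and (4) shows that it is admissible. The bracketed terms are therefore summable. It follows that $a_n$ converges and $\sum\lambda_nc_n<+\infty$, which proves the remaining assertions. □

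Set $\mu_n(R)=\min_{B_R}f^n$.

**Theorem 2.5.** *Let $\{f^n\}$ be tame and let $\lambda_n>0$ be arbitrary. The following are equivalent.*

*(i). Some admissible sequence is bounded.*

*(ii). Every admissible sequence converges.*

*(iii). There are $R$ and $p$ such that $\mu_n(R)<+\infty$ for $n\ge p$ and*
$$\sum_{n\ge p}\lambda_n\big(\mu_n(R)-\mu_n(R+1)\big)<+\infty. \tag{5}$$

*Suppose that these hold, that $\sum\lambda_n=+\infty$, and that $f^n$ Mosco converges to $f\in\Gamma_0(X)$. Then the limit of every admissible sequence minimizes $f$, and $\liminf f^n(x_n)=\min f$. Moreover $f^n(x_n)\to\min f$ if $\inf\lambda_n>0$, or if $\{f^n\}$ is decreasing and $\sum\epsilon_n<+\infty$.*

*Proof.* *Step 1: a bounded admissible sequence converges.* Let $\Omega$ be its nonempty compact set of cluster points, and let
$$Z=\{z\in X:\ \lim\|x_n-z\|\text{ exists}\}.$$
The set $Z$ is closed, being the zero set of the Lipschitz function $z\mapsto\limsup\|x_n-z\|-\liminf\|x_n-z\|$. If $\Omega$ meets $Z$, the sequence converges.

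Suppose that $\Omega\cap Z=\emptyset$. Cover $\Omega$ by the interiors of finitely many closed balls disjoint from $Z$, and call their union $K$. Then $x_n\in K$ for all large $n$. Lemma 2.3 gives a sequence $z_n\in K$ of finite length with $f^n(z_n)\le f^n(x_n)$. By Lemma 2.4 with $\theta_n=0$, its limit belongs to $Z$. It also belongs to $K$, a contradiction.

*Step 2: (i) implies (iii).* Let an admissible sequence lie in $B_R$, and let $R'\ge R$. Lemma 2.3 with $K=B_{R'}$ and Lemma 2.4 with $\theta_n=0$ give
$$\sum\lambda_n\big(f^n(x_n)-\mu_n(R')\big)<+\infty. \tag{6}$$
Take $R'=R+1$ and use $\mu_n(R)\le f^n(x_n)$.

*Step 3: (iii) implies (ii).* Take $z_n$ from Lemma 2.3 with $K=B_R$, and put $\theta_n=\mu_n(R)-\mu_n(R+1)$. On the unit ball centered at $z_n$ we have $f^n\ge f^n(z_n)-\theta_n$. By convexity,
$$f^n(y)\ge f^n(z_n)-\theta_n\max\{1,\|y-z_n\|\},\qquad y\in X.$$
By Lemma 2.4, every sequence satisfying (2) and (4) is bounded and admissible. It converges by Step 1.

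Finally, (ii) implies (i) because exact prox sequences exist.

*Step 4: optimality.* Let an admissible sequence converge to $\bar x$, and let $y\in\operatorname{dom}f$. Choose $R'>\|y\|$ such that $B_{R'}$ contains the sequence. By (6) and $\sum\lambda_n=+\infty$, we have $\liminf(f^n(x_n)-\mu_n(R'))=0$. Mosco convergence then gives
$$f(\bar x)\le\liminf f^n(x_n)\le\limsup\mu_n(R')\le f(y).$$
So $\bar x$ minimizes $f$, and $\liminf f^n(x_n)=\min f$.

If $\inf\lambda_n>0$, then (6) gives $f^n(x_n)-\mu_n(R')\to0$, so $\limsup f^n(x_n)\le\min f$. If $\{f^n\}$ is decreasing, then (3) at $x_{n-1}$ gives $f^n(x_n)\le f^{n-1}(x_{n-1})+\epsilon_n$, so the values converge when $\sum\epsilon_n<+\infty$. □

**Corollary 2.6.** *Let $\{f^n\}$ be tame and Mosco convergent to $f\in\Gamma_0(X)$, and let $\sum\lambda_n=+\infty$. Assume that*

*(i). $\operatorname{Argmin}f$ is nonempty and bounded, or*

*(ii). $\sum\lambda_n(f^n(w_n)-\inf f^n)<+\infty$ for some bounded sequence $\{w_n\}$.*

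*Then (5) holds, and every admissible sequence converges to a minimizer of $f$.*

*Proof.* (i). Choose $R$ so that $\operatorname{Argmin}f$ lies in the interior of $B_R$, and let $z_n$ minimize $f^n$ over $B_{R+1}$. Mosco convergence gives $\limsup f^n(z_n)\le\min f$, so every cluster point of $\{z_n\}$ minimizes $f$. For large $n$ we therefore have $z_n\in B_R$, and the terms of (5) vanish.

(ii). If $B_R$ contains $\{w_n\}$, then $\mu_n(R)-\mu_n(R+1)\le f^n(w_n)-\inf f^n$. □

**Remark 2.7.** For tame sequences in $\mathbb R^d$, these results contain [4, Theorem 2.7]. Both alternatives in hypothesis (iv) of that theorem imply Mosco convergence and $\sum\lambda_n=+\infty$. Condition (1) is now needed at a single point only, and not at all if $\operatorname{Argmin}f$ is nonempty and bounded.

The theorem also covers schedules that are neither fast nor slow. Take $F(x,r)=rx_1+r^3x_2+\iota_{[0,3]^2}(x)$, $\lambda_n=1$ and $r_n=n^{-1/2}$. Then (1) fails. The exact iterates starting at $(3,3)$ tend to $(0,\,3-\sum n^{-3/2})$, although every $f^n$ has the unique minimizer $0$.

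**Example 2.8.** In each case below, the approximations Mosco converge to a function with a nonempty bounded set of minimizers, but the iterates do not converge.

(a). *Tameness cannot be dropped, even for the quadratic penalty.* We use an oscillating path of minimizers, a phenomenon known for central paths (see [6]). Let $D\subset\mathbb R^3$ be the closed convex hull of the points $p_j=((-1)^j,2^{-j},4^{-j})$, $j\ge2$. Put
$$F((u,y,w),r)=w-y+\iota_D(u,y,w)+\max(y,0)^2/r.$$
On $D$ we have $w\ge y^2$, and for $y>0$ equality holds only at the $p_j$. Hence $p_j$ is the unique minimizer for $r=1/(2^{j-1}-1)$. Take $\lambda_n=1$ and $\epsilon_n=0$. Keep $r_n$ at each of these values in turn until $\|x_n-p_j\|\le1/j$, which happens because the prox method for a fixed function converges. The first coordinate of $x_n$ oscillates.

(b). *Monotonicity of $\{r_n\}$ cannot be dropped.* Put $e(r)=(\sqrt{1-r^2},r)$ and consider the semialgebraic family
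$$F(x,r)=-r^3\langle e(r),x\rangle+\iota_{[0,e(r)]}(x).$$
For $\lambda_n=1$ and $\epsilon_n=0$, we have $x_n=s_ne(r_n)$, where
$$s_n=\min\{1,\ \langle e(r_n),e(r_{n-1})\rangle s_{n-1}+r_n^3\}.$$
Holding the parameter at $r$ eventually gives $s_n=1$. Alternating between $r$ and $r/2$ gives $s_n\le(1-r^2/8)s_{n-1}+r^3$, and eventually $s_n\le9r$. Run these two phases for $r=2^{-j}$, $j=1,2,\dots$ Then $r_n\to0$, while $\|x_n\|$ oscillates.

(c). *The error condition cannot be weakened.* For $f^n=\iota_{[-1,1]}$, every move within $[-1,1]$ of length at most $\lambda_n\epsilon_n/2$ satisfies (2). If $\sum\lambda_n\epsilon_n=+\infty$, the iterates can visit both endpoints infinitely often.

## 3. Length of the Sequence $\{x_n\}$

We show that the sublevel sets of a tame family move by a bounded total amount. We then reduce the length estimate to the following theorem of Daniilidis, David, Durand-Cartagena and Lemenant [10, Theorem 3.3].

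*A sequence $p_1,\dots,p_N$ in a Euclidean space is called self-contracted if $\|p_k-p_j\|\le\|p_{k-1}-p_j\|$ for $2\le k\le j\le N$. Its length is at most its diameter times a constant depending only on the dimension.*

The first lemma adapts the idea, used in [11, 15], of bounding an extremal derivative along a definable curve.

**Lemma 3.1.** *Let $Q\subset\mathbb R^k$ be a compact box with nonempty interior, and let $T\subset\mathbb R^2$ be definable. Let $D(a,t,x)$ be a bounded definable function on $T\times Q$ that is $L$-Lipschitz in $x$. There is a bounded definable function $\ell\ge0$ on $T$, nondecreasing in $t$, such that*
$$|D(a,t,x)-D(a,t',x)|\le|\ell(a,t)-\ell(a,t')|$$
*for all $(a,t),(a,t')\in T$ and $x\in Q$.*

*Proof.* The constructions below are definable in $a$, which we omit from the notation. Thus $T\subset\mathbb R$.

Let $U$ be the set of interior points of $T\times Q$ near which $D$ is $C^1$. By (O3) its complement in $T\times Q$ is null. A definable null subset of $\mathbb R$ is finite, so Fubini's theorem gives two facts:

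- for all but finitely many $t\in T$, the section $U_t$ is dense in $Q$;
- for $x$ in a dense set $Q'\subset Q$, only finitely many $t\in T$ satisfy $(t,x)\notin U$.

Put $s(t)=\sup_{x\in U_t}|\partial_tD(t,x)|$. For a definable selection $\xi(t)\in U_t$, set $g(t)=D(t,\xi(t))$. Outside a finite set, the chain rule gives
$$|\partial_tD(t,\xi(t))|\le|g'(t)|+L\sum_i|\xi_i'(t)|. \tag{7}$$
The right side is integrable, because $g$ and the $\xi_i$ are bounded and piecewise monotone. If $s=+\infty$ on an interval $]t_0,t_1[$, then (O1) provides a selection for which the left side is at least $1/(t-t_0)$, which is impossible. So $s$ is finite outside a finite set. Choose $\xi$ so that the left side of (7) is at least $s(t)/2$.

By (O2), split $T$ into points and open intervals, in number bounded independently of $a$, so that on each interval $J$ the sections $U_t$ are dense, $s$ is finite, and $g$ and the $\xi_i$ are $C^1$ and monotone. On $J$ put
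$$h=2\Big(\pm g+L\sum_i\pm\xi_i\Big),$$
with signs that make each term nondecreasing. Then $s\le h'$ on $J$.

At any $t\in J$, the function $D(\cdot,x)$ is continuous when $x\in U_t$. By density and the Lipschitz property, the same holds for every $x\in Q$. For $x\in Q'$ we may therefore integrate to obtain
$$|D(t,x)-D(t',x)|\le|h(t)-h(t')|,\qquad t,t'\in J.$$
This extends to all $x\in Q$ by density.

Put $h=0$ on the pieces that are points. Let $M$ bound $|D|$ and $|h|$ independently of $a$. Define $\ell=h+4Mj$ on the $j$-th piece from the left. Between different pieces $\ell$ increases by at least $2M$, so it has all the required properties. □

Fix a tame family $F$ and a closed ball $B$. Put $K(r,v)=\{x\in B:F(x,r)\le v\}$. Let $T$ be the set of pairs $(r,v)$ for which $K(r,v)$ is nonempty, and let $I$ be the projection of $T$ on the $r$-axis. We denote the Hausdorff distance by $\operatorname{haus}$.

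**Proposition 3.2.** *There is a bounded nondecreasing function $\omega$ on $I$ with the following property. For all $(r,v)\in T$ and $r'\in I$, there is $v'$ such that $(r',v')\in T$ and*
$$\operatorname{haus}\big(K(r,v),K(r',v')\big)\le|\omega(r)-\omega(r')|.$$

*Proof.* Let $Q$ be a cube containing $B$, and put $D(r,v,x)=\operatorname{dist}(x,K(r,v))$. The Hausdorff distance between two of the sets $K(r,v)$ is the uniform distance on $Q$ between their distance functions.

Lemma 3.1, with $a=r$ and $t=v$, gives a function $\ell:T\to[0,\Lambda]$, where $\Lambda>0$. For $r\in I$, $w\in[0,\Lambda]$ and $x\in Q$, define
$$D_1(r,w,x)=\inf_v\{D(r,v,x)+|w-\ell(r,v)|\},\qquad D_2(r,w)=\inf_v|w-\ell(r,v)|.$$
These functions are bounded, definable, and $1$-Lipschitz in each of $w$ and $x$. The inequality of Lemma 3.1 shows that $D_1(r,\ell(r,v),x)=D(r,v,x)$. Apply Lemma 3.1 to $D_1$ and $D_2$, now with $t=r$ and no parameter. Call the resulting functions $\ell_1$ and $\ell_2$.

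If $r'=r$, take $v'=v$. Otherwise let $w=\ell(r,v)$. Since $D_2(r,w)=0$, there is $v'$ such that $w'=\ell(r',v')$ satisfies
$$|w-w'|\le|\ell_2(r)-\ell_2(r')|+|r-r'|.$$
For $x\in Q$,
$$|D(r,v,x)-D(r',v',x)|=|D_1(r,w,x)-D_1(r',w',x)|\le|\ell_1(r)-\ell_1(r')|+|w-w'|.$$
Take $\omega(r)=\ell_1(r)+\ell_2(r)+r$. □

**Lemma 3.3.** *There is a constant $c_d$ with the following property. Let $u_1,\dots,u_N\in\mathbb R^d$, let $a_k=\|u_k-u_{k-1}\|$, and let $e_k\ge0$. If, for $2\le k<j\le N$,*
$$\langle u_{k-1}-u_k,u_j-u_k\rangle\le(a_k+e_k)\sum_{i=k+1}^je_i+e_k\sum_{i=k+1}^ja_i, \tag{8}$$
*then $\sum_{k=2}^Na_k\le c_d\big(\operatorname{diam}\{u_k\}+\sum_{k=2}^Ne_k\big)$.*

*Proof.* Let $C\ge1$ be the constant for self-contracted sequences in $\mathbb R^{d+1}$. Put
$$h_k=\sum_{i=2}^k\Big(\frac{a_i}{2C}+2Ce_i\Big),\qquad p_k=(u_k,h_k).$$
The right side of (8) is at most $(h_k-h_{k-1})(h_j-h_k)$. Hence $\langle p_{k-1}-p_k,p_j-p_k\rangle\le0$, and $\{p_k\}$ is self-contracted. Consequently
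$$\sum a_k\le C\big(\operatorname{diam}\{u_k\}+h_N\big)=C\operatorname{diam}\{u_k\}+\tfrac12\sum a_k+2C^2\sum e_k.$$
Take $c_d=4C^2$. □

**Theorem 3.4.** *For each tame family $F$ and closed ball $B$, there is a constant $L(F,B)$ with the following property. For every nonincreasing $\{r_n\}$ in $]0,1]$ and all $\lambda_n>0$, $\epsilon_n\ge0$, every sequence in $B$ satisfying (2) with $f^n=F(\cdot,r_n)$ obeys*
$$\sum_{n\ge1}\|x_n-x_{n-1}\|\le L(F,B)+(c_d+2)\sum_{n\ge1}\sqrt{\lambda_n\epsilon_n}.$$

*Proof.* Put $g^n=f^n+\iota_B$, $u_n=\operatorname{prox}_{\lambda_ng^n}x_{n-1}$ and $\sigma_n=\sqrt{\lambda_n\epsilon_n}$. Since $x_n\in B$, (2) also holds for $g^n$. Adding the subgradient inequalities at $x_n$ and $u_n$ gives $\|x_n-u_n\|\le\sigma_n$.

For every nonempty sublevel set $K=K(r_n,v)$, we have
$$\operatorname{dist}(u_n,K)\le\operatorname{dist}(x_{n-1},K). \tag{9}$$
This is clear if $u_n\in K$. Otherwise $g^n(y)\le g^n(u_n)$ for all $y\in K$, and (3) for the exact step gives $\|u_n-y\|\le\|x_{n-1}-y\|$.

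All the $r_n$ belong to $I$, since $f^n(x_n)$ is finite. For $i\ge2$, put
$$\tau_i=\omega(r_{i-1})-\omega(r_i),\qquad e_i=\sigma_{i-1}+2\tau_i,\qquad a_i=\|u_i-u_{i-1}\|.$$
Fix $k\ge2$ and let $K_k=K(r_k,f^k(u_k))$, which contains $u_k$. By Proposition 3.2, choose successively sets $K_i=K(r_i,v_i)$, $i>k$, with $\operatorname{haus}(K_{i-1},K_i)\le\tau_i$. By (9),
$$\operatorname{dist}(u_i,K_i)\le\operatorname{dist}(u_{i-1},K_{i-1})+\sigma_{i-1}+\tau_i.$$
Since $\operatorname{haus}(K_j,K_k)\le\sum_{i=k+1}^j\tau_i$, we get
$$\operatorname{dist}(u_j,K_k)\le\sum_{i=k+1}^je_i,\qquad j>k.$$
The vector $x_{k-1}-u_k$ is normal to $K_k$ at $u_k$, and its norm is at most $a_k+e_k$. Also $\|u_{k-1}-x_{k-1}\|\le e_k$. Therefore
$$\langle x_{k-1}-u_k,u_j-u_k\rangle\le(a_k+e_k)\sum_{i=k+1}^je_i,\qquad\langle u_{k-1}-x_{k-1},u_j-u_k\rangle\le e_k\sum_{i=k+1}^ja_i.$$
Adding these inequalities gives (8). Lemma 3.3 yields
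$$\sum_{n\ge2}a_n\le c_d\Big(\operatorname{diam}B+2(\sup\omega-\inf\omega)+\sum\sigma_n\Big).$$
To conclude, use $\|x_1-x_0\|\le\operatorname{diam}B$ and $\|x_n-x_{n-1}\|\le a_n+\sigma_n+\sigma_{n-1}$ for $n\ge2$. □

**Remark 3.5.** For exact steps, the bound depends neither on the steps nor on the schedule $\{r_n\}$. For a fixed convex function, finite length of bounded exact prox sequences is due to [10] and needs no tameness.

## 4. Diagonal General Bundle Method

Let the $f^n$ be finite convex functions. Fix $x_0\in X$, $m\in\,]0,1[$ and tolerances $\eta_n>0$. The passage from $x_{n-1}$ to $x_n$ uses the inner algorithm of [9].

> Choose $\varphi^0\in\Gamma_0(X)$ with $\varphi^0\le f^n$. For $k=0,1,\dots$:
>
> compute $y_k=\operatorname{prox}_{\lambda_n\varphi^k}x_{n-1}$, $\gamma_k=(x_{n-1}-y_k)/\lambda_n$ and $\alpha_k=f^n(y_k)-\varphi^k(y_k)$;
>
> choose $s_k\in\partial f^n(y_k)$ and $\varphi^{k+1}\in\Gamma_0(X)$ such that
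> $$\max\{\varphi^k(y_k)+\langle\gamma_k,\cdot-y_k\rangle,\ f^n(y_k)+\langle s_k,\cdot-y_k\rangle\}\le\varphi^{k+1}\le f^n.$$

We set $x_n=y_k$ at the first $k$ accepted by the chosen rule.

**Rule A** (a tolerance test, as in [3]): accept if $\alpha_k\le\eta_n$.

**Rule B:** accept if $\alpha_k\le\eta_n$, or if the classical descent test holds:
$$f^n(x_{n-1})-f^n(y_k)\ge m\,[f^n(x_{n-1})-\varphi^k(y_k)]. \tag{$*$}$$

For a finite convex function on $\mathbb R^d$, the inner algorithm satisfies $\alpha_k\to0$ ([9, Proposition 4.3], [4, Proposition 3.2]). Hence both rules accept after finitely many steps. Since $\gamma_k\in\partial\varphi^k(y_k)$ and $\varphi^k\le f^n$, relation (2) holds with $\epsilon_n$ equal to the accepted $\alpha_k$.

**Theorem 4.1.** *Let $\{f^n\}$ be a tame sequence of finite convex functions satisfying condition (iii) of Theorem 2.5. Assume one of the following.*

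*(i). Rule A is used, and $\sum\lambda_n\eta_n<+\infty$.*

*(ii). Rule B is used, $\sup\lambda_n<+\infty$, $\sum\eta_n<+\infty$, and there are $\kappa\ge0$ and summable $\kappa_n\ge0$ such that*
$$-\kappa(1+\|x\|)\le f^n(x)\le f^{n-1}(x)+\kappa_n(1+\|x\|),\qquad x\in X,\ n\ge2. \tag{10}$$

*Then $\{x_n\}$ is admissible and converges. If $f^n$ Mosco converges to $f\in\Gamma_0(X)$ and $\sum\lambda_n=+\infty$, the limit minimizes $f$. In case (i), the sequence has finite length if $\sum\sqrt{\lambda_n\eta_n}<+\infty$.*

*Proof.* (i). We have $\epsilon_n\le\eta_n$, so Theorems 2.5 and 3.4 apply.

(ii). Put $c=(1-m)/m$ and $\delta_n=f^n(x_{n-1})-f^n(x_n)$. If $(*)$ holds at the accepted point, then $\epsilon_n\le c\delta_n$. Otherwise $\epsilon_n\le\eta_n$, and (3) at $x_{n-1}$ gives $\delta_n\ge-\eta_n$. In both cases,
$$\epsilon_n\le c\delta_n+(1+c)\eta_n.$$
By (10), for a constant $C$ independent of $n$,
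$$\sum_{k=2}^n\delta_k\le f^1(x_1)-f^n(x_n)+\sum_{k=2}^n\kappa_k(1+\|x_{k-1}\|)\le C\big(1+\max_{k\le n}\|x_k\|\big).$$
A bound of the same form follows for $\sum_{k\le n}\epsilon_k$. Since the steps are bounded, (4) holds. Step 3 of the proof of Theorem 2.5 shows that $\{x_n\}$ is admissible and convergent. Optimality follows from the same theorem. □

Consider now the convex program
$$\min\{f_0(x):\ g_i(x)\le0,\ i=1,\dots,p\}, \tag{11}$$
and put $P=\sum_i\max(g_i,0)^q$, where $q\ge1$.

**Corollary 4.2.** *Let $f_0,g_1,\dots,g_p$ be finite convex functions on $\mathbb R^d$ whose restrictions to balls are definable in $\mathbb R_{\mathrm{an},\exp}$. Suppose that (11) has a nonempty bounded solution set. Let $\{r_n\}$ be any nonincreasing sequence in $]0,1]$ tending to $0$. The diagonal bundle method converges to a solution of (11) in each of the following cases.*

*(i). $f^n=f_0+P/r_n$ or $f^n=f_0+r_n\sum_i\exp(g_i/r_n)$, Rule A is used, $\sum\lambda_n=+\infty$ and $\sum\lambda_n\eta_n<+\infty$.*

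*(ii). $f^n=r_nf_0+P$, Rule B is used, $\sup\lambda_n<+\infty$, $\sum\lambda_nr_n=+\infty$ and $\sum\eta_n<+\infty$.*

*Proof.* All three families are tame. Let $f$ be the sum of $f_0$ and the indicator of the feasible set.

(i). For both penalties, $f^n\ge f_0$, and $f^n(x)\to f_0(x)$ at feasible points. Moreover $f^n(w_n)\to+\infty$ whenever $w_n$ tends to an infeasible point. Hence $f^n$ Mosco converges to $f$. Apply Corollary 2.6(i) and Theorem 4.1(i).

(ii). The function $f^n$ is a positive multiple of $f_0+P/r_n$. By the proof of Corollary 2.6(i), the terms of (5) vanish for a suitable $R$ and all large $n$. Choose $\kappa$ with $f_0\ge-\kappa(1+\|\cdot\|)$. Then (10) holds with $\kappa_n=\kappa(r_{n-1}-r_n)$, and Theorem 4.1(ii) shows that $\{x_n\}$ is admissible.

Dividing (2) by $r_n$, we see that $\{x_n\}$ also satisfies (2) for the functions $f_0+P/r_n$, with steps $\lambda_nr_n$ and errors $\epsilon_n/r_n$. The products of steps and errors are unchanged, and the new steps have infinite sum. Corollary 2.6(i) gives the conclusion. □

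**Remark 4.3.** Corollary 4.2 requires no constraint qualification, Lagrange multiplier, smoothness or uniqueness of the solution. In case (i), the penalty schedule and the steps are chosen independently of each other. The scaling in case (ii) is the one used by Solodov [16].
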